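# Near-Cubic Size Is Necessary and Sufficient to Preserve Final SI Outbreaks on Temporal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal graph on $n$ vertices can have arbitrarily many contacts. We determine, up to logarithmic factors and for small constant error, how many are needed to reproduce a susceptible-infected (SI) outbreak. For any given infection probability, the contacts of every temporal graph can be merged into $\tilde O(n^3/\varepsilon)$ weighted contacts so that the distribution of the final infected set changes by at most $\varepsilon$ in total variation. This holds for all $2^n$ seed sets simultaneously. The bound depends neither on the lifetime of the graph nor on the infection probability. Conversely, for small constant $\varepsilon$, every representation with this guarantee needs $\tilde\Omega(n^3)$ bits in the worst case, even for unweighted graphs and infection probability $1/2$. If the infected set is observed at $q$ prescribed times, the optimal worst-case size at small constant error is $\tilde\Theta(qn^3)$. In contrast, preserving the order of infections, or spreading with bounded waiting times, requires exponential size on weighted graphs.

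**Keywords:** Temporal graphs, Dissemination processes, Sparsification, Classification

## 1 Introduction

Proximity sensors and communication logs record the same people meeting again and again. The resulting temporal graph keeps growing even when the population does not. Its chronology matters, because an infection can only follow contacts in their temporal order.

Oettershagen, Kriege, Morris and Mutzel [13] classify dissemination processes by transforming such graphs into static ones. Their transformations trade size against temporal information. For $n$ vertices and $m$ contacts, their reduced graph has size $O(n^2)$ but loses information. Their two expansions are lossless but have sizes $O(m)$ and $O(m^2)$, and $m$ is not bounded in terms of $n$. This leaves a basic question open: *is there a representation whose size depends only on the population, and which provably preserves the dissemination process? If so, how small can it be?*

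For example, suppose that a school records contacts for years and then tests every pupil. We want to decide which of two diseases caused the outbreak. A smaller graph that produces almost the same distribution of test results under each disease is almost as good for this task as the full record. It is not clear that such a graph exists. Each contact may transmit with a tiny probability, and small timing errors can accumulate along chains of up to $n$ infections.

We show that it always exists, and that the right worst-case size is cubic.

### 1.1 Contributions

A *probe* asks whether a given vertex is infected by a given time. A *snapshot* consists of $n$ probes at the same time. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in the displayed parameters, never in $m$.

1. Fix $r$ probes and a constant number of infection probabilities. Every temporal graph has a summary with $\tilde O(rn^2/\varepsilon)$ weighted contacts that preserves the joint distribution of the probes up to $\varepsilon$, for every seed set (Theorem 4.1). For an explicit list of seed sets, such a summary can be found in randomized polynomial time.
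2. For $q$ snapshots and small constant $\varepsilon$, this is optimal in the worst case up to logarithmic factors, even among arbitrary encodings (Theorem 5.2). In particular, no representation with $\tilde O(n^2)$ bits suffices.
3. Recording the order of infections, or bounding the waiting times, makes exponential size necessary on weighted graphs (Theorem 5.3).

**Table 1.** Optimal worst-case size for weighted temporal graphs, one infection probability and small constant error.

| Preserved distribution | Size |
|---|---|
| Final infected set | $\tilde\Theta(n^3)$ |
| $q$ prescribed snapshots, jointly | $\tilde\Theta(qn^3)$ |
| Reached set under bounded waiting times | $\Omega(2^n/\sqrt n)$ bits |
| Order of infections | $\Omega((n-2)!)$ bits |

### 1.2 Related Work

Holme [10] compares static representations of contact sequences by simulating epidemics. Adhikari et al. [1] condense temporal networks using their system matrix. Allen, Moore and Hébert-Dufresne [2] ask how much chronology is needed to model a dynamical process. They greedily aggregate time steps using commutators of the linearized SI dynamics. Vaudaine et al. [14] compress deterministic reachability by hashing, and Henderson et al. [9] express spreading as reachability in event graphs. For static networks, sparsifiers aimed at epidemics and other dynamics are studied in [8, 12]. We know of no earlier size bound, independent of the lifetime, for preserving the distribution of a stochastic outbreak.

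The closest rigorous results concern certain transmission. Brouwer, Draisma and Frenk [6] show that any sequence of telephone calls has a subsequence of at most $\binom n2$ calls with the same reachability relation. Quadratically many contacts can be necessary even to keep a graph temporally connected [4]. Our results show that random transmission raises the exponent from two to three.

We use several standard ideas: the description of a cascade by independent coins [11], multiplicative weights [3], and packing arguments for lower bounds. We also treat past and future as independent inputs whose infected and infecting sets must meet, a viewpoint familiar from set disjointness under product distributions [5]. The main new ingredient is Proposition 4.3, which controls timing errors without paying for the length of infection chains.

## 2 Preliminaries

A *weighted temporal graph* $\mathbf G=(V,\mathbf E,\omega)$ has $n\ge2$ vertices and a finite set of $m$ undirected *contacts* $e=(\{u,v\},t)$. The *time stamp* $t$ is a positive integer, and the weight is $\omega_e\in(0,\infty]$. A contact has two *arcs*, $(u,v,t)$ and $(v,u,t)$. A *temporal walk* uses contacts with strictly increasing stamps.

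For an infection probability $p\in(0,1)$, each contact is *open* independently with probability
$$p_e=1-(1-p)^{\omega_e},$$
and *closed* otherwise. We call this random choice the *coin* of $e$. The SI process with seed set $S\subseteq V$ infects along open temporal walks starting in $S$. With unit weights this is the spreading rule of [13]. We observe the process at prescribed times, and do not stop it at a given number of infections as the simulations in [13] do.

### 2.1 Observations and Summaries

The *arrival time* $\tau_v$ is $0$ for $v\in S$. For other vertices it is the smallest last stamp of an open temporal walk from $S$ to $v$, or $\infty$ if there is none. A probe $x=(v_x,t_x)$, with $t_x$ a positive integer, is *positive* if $\tau_{v_x}\le t_x$ and *negative* otherwise. For a set $X$ of $r\geq 1$ probes, the *observation* is the vector of their results.

**Definition 1 (Summary).** Let $P\subset(0,1)$ be a set of $k$ infection probabilities. A *scenario* is a pair $(p,S)$ with $p\in P$ and $S\subseteq V$. A weighted temporal graph $\mathbf H$ on $V$ is an *$\varepsilon$-summary* of $\mathbf G$ for $(X,P)$ if, in every scenario, the observations on $\mathbf G$ and $\mathbf H$ have total variation distance at most $\varepsilon$.

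For fixed $X$ and $p$, a graph with $M$ contacts can be described, up to error $\varepsilon$ for all seed sets, with
$$O\big(M\log(Mnr/\varepsilon)\big)\text{ bits.}\tag{1}$$
For each contact, store its endpoints, the rank of its stamp among all stamps and probe times, and $p_e$ rounded down to a multiple of $\varepsilon/M$.

### 2.2 Deadlines and Critical Arcs

Fix a probe $x$. The *deadline* of $v_x$ is $D_{v_x}=t_x+1$. For $v\ne v_x$, let $D_v$ be the largest first stamp of an open temporal walk from $v$ that reaches $v_x$ by time $t_x$, or $0$ if there is none. Then
$$x\text{ is negative}\iff \tau_v\ge D_v\text{ for all }v.\tag{2}$$
The values $\min(\tau_v,t)$ depend only on $S$ and the coins before time $t$. The values $\max(D_v,t)$ depend only on $x$ and the coins after time $t$.

An arc $(a,b,t)$ is *critical* if $\tau_a<t<D_b$. This does not depend on its own coin. If a critical arc is open, then $x$ is positive. If $x$ is negative, then by (2) no contact has two critical arcs.

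A contact is *pivotal* for $x$ if flipping its coin changes the result of $x$. A pivotal contact has a critical arc, namely the one used by a witnessing walk when the contact is open.

## 3 A Framework for Summarizing Temporal Graphs

We remove one contact at a time using one of two operations.

- *Deleting* $e$ removes it.
- *Merging* $e$ into a later contact $e'$ with the same endpoints removes $e$ and adds $\omega_e$ to $\omega_{e'}$.

We couple the graphs before and after an operation. The merged contact is open if $e$ or $e'$ was open, and all other coins are kept. The *cost* of the operation in a scenario is the probability that the observation changes under this coupling. By the triangle inequality, the error of a sequence of operations is at most its total cost.

### 3.1 From One Seed Distribution to All Seed Sets

It suffices to find operations that are very cheap on average and moderately cheap in the worst case.

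**Lemma 3.1.** *Let $\Sigma$ be a finite set of scenarios. Suppose that for every graph with $m>M$ contacts that can arise, and every distribution $\pi$ on $\Sigma$, some operation has costs $c_\sigma\in[0,\rho]$ with $\sum_\sigma\pi_\sigma c_\sigma\le\delta_m$. Then some sequence of operations ends with at most $M$ contacts and has, in every scenario, total cost at most*
$$\rho\ln|\Sigma|+2\sum_{m>M}\delta_m .$$

*Proof.* Let $C_\sigma$ be the cost so far, and put $\Phi=\sum_\sigma\exp(C_\sigma/\rho)$. Choose the next operation for $\pi_\sigma=\exp(C_\sigma/\rho)/\Phi$. Since $\exp(u)\le1+2u$ on $[0,1]$, this multiplies $\Phi$ by at most $\exp(2\delta_m/\rho)$. Initially $\Phi=|\Sigma|$, and always $C_\sigma\le\rho\ln\Phi$. ∎

When estimating costs, we therefore fix $p$ and draw $S$ from an arbitrary distribution, independently of the coins.

### 3.2 Deleting Contacts

A pivotal contact must be useful both forwards and backwards in time. For an arc $y=(a,b,t)$ of a contact $e$, define the events
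$$\mathcal F_y=\{\text{with $e$ closed, }\tau_a<t<\tau_b\},\qquad
\mathcal B^x_y=\{\text{with $e$ closed, }D_a<t<D_b\}.$$
Summing over the two arcs $y$ of $e$ and over $x\in X$, put
$$\varphi_e=\sum_y\Pr[\mathcal F_y],\qquad \gamma_e=\sum_y\sum_x\Pr[\mathcal B_y^x],\qquad \operatorname{piv}(e)=\sum_x\Pr[e\text{ is pivotal for }x].$$
Note that $\gamma_e$ does not depend on the seeds.

**Lemma 3.2.** *We have $\operatorname{piv}(e)\le\min(\gamma_e,\varphi_e\gamma_e)$. Moreover,*
$$\sum_ep_e\varphi_e\le n\qquad\text{and}\qquad\sum_ep_e\gamma_e\le rn.$$

*Proof.* Let $e$ be pivotal for $x$, with critical arc $y=(a,b,t)$. With $e$ closed, $x$ is negative, so (2) gives $\tau_b\ge D_b>t$ and $D_a\le\tau_a<t$. Hence $\mathcal F_y\cap\mathcal B_y^x$ holds.

The event $\mathcal F_y$ depends on $S$, the earlier coins, and the other time-$t$ coins at $b$. The event $\mathcal B_y^x$ depends on the later coins and the other time-$t$ coins at $a$. These sets of coins are disjoint and exclude $e$. So the two events and the coin of $e$ are independent, and the first claim follows.

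If $e$ is open and $\mathcal F_y$ holds, then $y$ is the unique arc that infects $b$ at time $\tau_b$. There is at most one such arc for each $b$. Likewise, for each $x$ and $a$, at most one arc $y$ leaving $a$ is open and satisfies $\mathcal B_y^x$. Taking expectations gives the two sums. ∎

This already handles transmission probabilities that are bounded below.

**Theorem 3.3.** *Suppose that $p_e\ge\kappa$ for all contacts and all $p\in P$. Then $\mathbf G$ has a subgraph with unchanged weights and $O(k^2rn^2/(\kappa\varepsilon))$ contacts that is an $\varepsilon$-summary for $(X,P)$.*

*Proof.* Given $\pi$, for each $p$ draw $S$ from its conditional distribution given $p$, chosen arbitrarily if $p$ has probability zero. Put $R=m/(3k)$. For each $p$, at most $R$ contacts have $p_e\varphi_e>n/R$, and at most $R$ have $p_e\gamma_e>rn/R$. Some contact $e$ avoids all these exceptions.

Deleting $e$ costs at most $p_e\operatorname{piv}(e)$. This is at most $3krn/m$ in every scenario and at most $9k^2rn^2/(\kappa m^2)$ on average. Lemma 3.1 with $|\Sigma|=k2^n$ gives total cost $O(k^2rn^2/(\kappa M))$. ∎

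### 3.3 Merging Contacts

For finely resolved data, $\kappa$ is tiny and Theorem 3.3 is weak. Many unlikely contacts can matter together, so their weight must be retained. We show that a merge only matters at the boundary of a stretch of critical contacts.

**Definition 2 (Run).** Let $Q\subseteq\mathbf E$, and fix a probe. The *run* of an ordered pair $(a,b)$ consists of the contacts $(\{a,b\},t)\in Q$ for which $(a,b,t)$ is critical. Its first and last contacts are its *ends*. Put
$$\operatorname{end}(e)=\sum_x\Pr[x\text{ is negative and $e$ is an end of a run}].$$

**Lemma 3.4.** *Let $e=(\{u,v\},t)$ and $e'=(\{u,v\},t')$, with $t<t'$, be consecutive among the contacts of $Q$ on this pair. The expected cost $c$ of merging $e$ into $e'$ satisfies*
$$c\le p_e\qquad\text{and}\qquad c\le p_e\big(\operatorname{piv}(e)+\operatorname{piv}(e')\big).$$
*If $p_e,p_{e'}\le\frac12$, then also $c\le4p_e\big(\operatorname{end}(e)+\operatorname{end}(e')\big)$.*

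*Proof.* Nothing changes if $e$ is closed, so $c\le p_e$. Otherwise the coins of $(e,e')$ change from $(1,\xi)$ to $(0,1)$, where $1$ means open. Fix $S$ and the other coins, and suppose that the result of $x$ changes. By monotonicity, $x$ is negative in state $(0,0)$.

*Case 1: $x$ becomes negative.* Then $e$ is pivotal in the original state, and a witnessing walk uses an arc $(a,b,t)$ of $e$. This walk avoids $e'$. Otherwise its part from $e$ through $e'$ could be replaced by $e'$ alone or removed, giving a witness in state $(0,1)$. Thus $(a,b,t)$ is critical in state $(0,0)$. The arc $(a,b,t')$ is not, since opening $e'$ leaves $x$ negative. So $e$ is the last contact of a run in state $(0,0)$.

*Case 2: $x$ becomes positive.* Then $\xi=0$, and $e'$ is pivotal for both values of the coin of $e$. Some arc $(a,b,t')$ is critical in state $(0,0)$. The arc $(a,b,t)$ is not, since $x$ is negative in state $(1,0)$. So $e'$ is the first contact of a run in state $(0,0)$.

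The pivotality events in the two cases are independent of the coin of $e$. Summing over $x$ gives the second bound.

Finally, let $\Gamma_x$ be the event that, in state $(0,0)$, the probe $x$ is negative and $e$ or $e'$ is an end. It is independent of both coins, and $c\le p_e\sum_x\Pr[\Gamma_x]$. If $p_e,p_{e'}\le\frac12$, state $(0,0)$ has probability at least $\frac14$. Hence $\sum_x\Pr[\Gamma_x]\le4(\operatorname{end}(e)+\operatorname{end}(e'))$. ∎

## 4 Summaries for Arbitrary Transmission Probabilities

We now remove all dependence on the transmission probabilities.

**Theorem 4.1.** *Let $\mathbf G$ be a weighted temporal graph on $n$ vertices, $X$ a set of $r$ probes, $P$ a set of $k$ infection probabilities, and $\varepsilon\in(0,1]$. Some sequence of merges turns $\mathbf G$ into an $\varepsilon$-summary for $(X,P)$ with*
$$O\!\left(\frac{k^4\,r\,n^2}{\varepsilon}\,\log^9\frac{2krn}{\varepsilon}\right)$$
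*contacts.*

Throughout this section, $m$ is the current number of contacts and $L=\lfloor\log_2m\rfloor+1$. We assume $m\ge rn^2$.

### 4.1 Few Contacts Are Likely Ends

The *span* of an ordered pair $(a,b)$ is the set of stamps of $\mathbf G$ strictly between $\tau_a$ and $D_b$. Call a probe *quiet* if it is negative and the following holds for every stamp $t^*$: the critical arcs of all pairs whose span contains $t^*$ have transmission probabilities summing to at most $10L$.

**Lemma 4.2.** $\sum_x\Pr[x\text{ is negative but not quiet}]\le m^{-2}$.

*Proof.* Fix $x$ and $t^*$. Condition on $S$ and the coins after $t^*$. This determines the set $\{b:D_b>t^*\}$. Reveal the remaining coins chronologically.

Call a contact *exposed* if it has an arc $(a,b,t)$ with $\tau_a<t\le t^*<D_b$. Whether it is exposed is known before its coin is revealed. Since $(1-p_e)\exp(p_e)\le1$, the product of $\exp(p_e)\mathbf 1[e\text{ closed}]$ over the exposed contacts has expectation at most $1$. If $x$ is negative, all exposed contacts are closed. By Markov's inequality,
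$$\Pr\Big[x\text{ negative and }\sum_{e\text{ exposed}}p_e>5L\Big]\le\exp(-5L)\le m^{-5}.$$

The same bound holds for arcs with $\tau_a<t^*\le t<D_b$. For these, condition on $S$ and the coins before $t^*$, and reveal the others in reverse order.

Every critical arc whose span contains $t^*$ is of one of these two kinds. If $x$ is negative, each contact has at most one critical arc. Summing over at most $m$ stamps and $r\le m$ probes gives $2m^{-3}\le m^{-2}$. ∎

**Proposition 4.3.** *Suppose that $p_e\ge w>0$ for all $e\in Q$, and let $0<R\le m$. Then all but at most $R$ contacts of $Q$ satisfy*
$$\operatorname{end}(e)\le C\,\frac{L^7rn^2}{wR^2},$$
*where $C$ is an absolute constant.*

As in Lemma 3.2, we want to factor an event into a past part and a future part, each of total mass about $n$ per probe. Now many unlikely contacts may compete for the same vertex, so we divide by the number of competitors. Quietness bounds the resulting loss in terms of the quantity being estimated, and this closes the argument.

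*Proof.* **Step 1: marks.** For an ordered pair $(a,b)$, number its contacts in $Q$ chronologically by $1,2,\dots$. Let $i-1$ of them have stamp at most $\tau_a$, and let $j$ of them have stamp below $D_b$. The run is then $\{i,\dots,j\}$.

A *scale* is a power of two between $1$ and $m$, so there are $L$ scales. A *mark* is a tuple $y=(a,b,s,z)$, where $s=s(y)$ is a scale and the contact number $z$ is a multiple of $s$. We call $a$ its *tail* and $b$ its *head*, and write $t(y)$ for the stamp of contact $z$. The mark is

- *critical* if $i\le z\le j$;
- *early* if $s\le z-i+1<2s$;
- *late* if $s\le j-z+1<5s$.

At each scale, an ordered pair has at most one early mark and at most four late marks. Being early implies $\tau_a<t(y)$, and depends only on $S$ and the coins before $t(y)$. Being late implies $t(y)<D_b$, and depends only on $x$ and the coins after $t(y)$. If a mark is critical and also early or late, its run has at least $s$ contacts.

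Every run of length $\nu\ge1$ has an *anchor*, defined as follows. Let $s$ be the largest power of two with $3s\le\nu+2$, and let $z$ be the multiple of $s$ with $s\le z-i+1<2s$. Then
$$s\le\nu+2-2s\le j-z+1\le\nu+1-s<5s.$$
So the anchor $(a,b,s,z)$ is both early and late, and its scale exceeds $\nu/6$.

Define
$$
\begin{aligned}
d(y)&=\sum_x\Pr[x\text{ is quiet, and $y$ is early and late}],\\
h(y)&=\sum_x\Pr[x\text{ is quiet, $y$ is critical, and $y$ is early or late}],\\
\Psi(\theta)&=\sum_y\min\big(d(y),\theta s(y)\big)\qquad(\theta>0).
\end{aligned}
$$

**Step 2: anchors control $h$.** We claim that for every scale $s$,
$$\sum_{y:\,s(y)=s}\min\big(h(y),\theta s\big)\le11\,\Psi(\theta).\tag{3}$$
Split $h(y)=\sum_{y'}h(y,y')$ according to the anchor $y'=(a,b,s',z')$ of the run containing $y$. A run has at most five early or late marks of scale $s$, so $\sum_yh(y,y')\le5d(y')$.

If $h(y,y')>0$, then $s'>s/6$, and hence $s'\ge s/4$. Also, a run with anchor $y'$ lies in the interval $(z'-2s',z'+5s')$. So for fixed $y'$, at most $7s'/s+1\le11s'/s$ marks $y$ of scale $s$ have $h(y,y')>0$. By subadditivity of $u\mapsto\min(u,\theta s)$, the left side of (3) is at most $\sum_{y'}\min(5d(y'),11\theta s')$. This proves (3).

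**Step 3: separating past and future.** Fix a scale $s$ and put $K=10L/(ws)$. We claim that for every deterministic set $Z$ of marks of scale $s$, and every $\mu>0$,
$$\sum_{y\in Z}\min\big(d(y),\theta s\big)\le2Ln\sqrt{r\mu\theta s}+\frac{5K}{\mu}\sum_{y\in Z}h(y).\tag{4}$$

For $y\in Z$ with tail $a$ and head $b$, define:

- $\beta_y$, the number of early marks in $Z$ with head $b$ and stamp at most $t(y)$;
- $\alpha_y^x$, the number of late marks in $Z$ with tail $a$ and stamp at least $t(y)$.

Let $f_y=1/\beta_y$ if $y$ is early, and $f_y=0$ otherwise. Let $g_y^x=1/\alpha_y^x$ if $y$ is late, and $g_y^x=0$ otherwise. Then $f_y$ depends only on $S$ and the coins before $t(y)$, while $g_y^x$ depends only on the coins after $t(y)$. They are therefore independent.

Each head has at most $n$ early marks in $Z$, and the $\ell$-th in chronological order has $\beta_y\ge\ell$. The analogous statement, in reverse order, holds for the at most $4n$ late marks of each tail. Put $F_y=\mathbb E f_y$ and $G_y=\sum_x\mathbb E g_y^x$. Since $1+\ln(4n)\le2L$,
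$$\sum_{y\in Z}F_y\le2Ln,\qquad\sum_{y\in Z}G_y\le2Lrn.\tag{5}$$

If $y$ is early and late, then $f_yg_y^x=1/(\alpha_y^x\beta_y)$, and so $1\le\mu f_yg_y^x+\alpha_y^x\beta_y/\mu$. Consequently,
$$d(y)\le\mu F_yG_y+\frac{A_y}{\mu},\qquad
A_y:=\sum_x\mathbb E\big[\alpha_y^x\beta_y\,\mathbf 1[x\text{ quiet, $y$ early and late}]\big].$$
It follows that
$$\min\big(d(y),\theta s\big)\le\sqrt{\mu\theta s\,F_yG_y}+A_y/\mu.$$
By (5) and the Cauchy–Schwarz inequality, the square roots sum to at most $2Ln\sqrt{r\mu\theta s}$. It remains to show that $\sum_{y\in Z}A_y\le5K\sum_{y\in Z}h(y)$.

Fix an outcome and a quiet probe $x$. The sum of $\alpha_y^x\beta_y$ over the marks $y\in Z$ that are early and late counts triples $(y,y',y'')$ in $Z$ such that:

- $y$ is early and late;
- $y'$ is late, has the tail $a$ of $y$, and satisfies $t(y')\ge t(y)$;
- $y''$ is early, has the head $b$ of $y$, and satisfies $t(y'')\le t(y)$.

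Since $\tau_a<t(y)<D_b$, both $y'$ and $y''$ are critical, and the spans of their pairs contain $t(y)$. Moreover, $(y',y'')$ determines $(a,b)$, and hence determines its unique early mark $y$. So it suffices to count pairs consisting of a critical late mark and a critical early mark of $Z$ whose spans intersect.

When two spans intersect, the smallest element of one lies in the other. By quietness, any stamp lies in the spans of at most $K$ ordered pairs whose runs have at least $s$ contacts. These pairs carry at most $K$ early and $4K$ late marks of scale $s$. The number of triples is therefore at most
$$K\cdot\#\{\text{critical late marks in }Z\}+4K\cdot\#\{\text{critical early marks in }Z\}.$$
Taking expectations and summing over $x$ proves (4).

**Step 4: closing the estimate.** Put $\Lambda=(22L)^2$. At scale $s$, apply (4) with
$$Z=\{y:s(y)=s,\ h(y)\le\Lambda\theta s\},\qquad\mu=5K\Lambda.$$
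A mark of scale $s$ outside $Z$ contributes at most $\theta s=\min(h(y),\Lambda\theta s)/\Lambda$ to $\Psi(\theta)$. Thus scale $s$ contributes at most
$$2Ln\sqrt{50L\Lambda r\theta/w}+\frac1\Lambda\sum_{y:\,s(y)=s}\min\big(h(y),\Lambda\theta s\big).$$
Using (3) and summing over the $L$ scales gives
$$\Psi(\theta)\le2L^2n\sqrt{50L\Lambda r\theta/w}+\frac{11L}{\Lambda}\,\Psi(\Lambda\theta).$$

The quantity $\Psi^*=\sup_{\theta>0}\Psi(\theta)/\sqrt\theta$ is finite, because it is at most $\sum_y\sqrt{d(y)s(y)}$. Divide the last inequality by $\sqrt\theta$ and use $11L/\sqrt\Lambda=\frac12$. This yields
$$\Psi^*\le88L^3n\sqrt{50Lr/w}.$$

Finally, take $\theta=\max\{m^{-2},(11\Psi^*/R)^2\}$, which is $O(L^7rn^2/(wR^2))$. By (3), at most $11\Psi^*/\sqrt\theta\le R$ marks of scale $1$ have $h(y)>\theta$. At scale $1$, the first contact of a run is early and the last is late. So if both scale-$1$ marks of $e$ have $h\le\theta$, Lemma 4.2 gives $\operatorname{end}(e)\le2\theta+m^{-2}\le3\theta$. ∎

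### 4.2 Proof of Theorem 4.1

Suppose that $m\ge3Lkrn^2$, and let $\pi$ be a distribution on scenarios. We first find a merge with
$$\text{maximum cost }O\!\left(\frac{k^2Lrn}{m}\right)\quad\text{and}\quad\text{average cost }O\!\left(\frac{k^4L^9rn^2}{m^2}\right).\tag{6}$$

Divide $(0,1]$ into the ranges $(0,4^{-L}]$ and $(2^{-j-1},2^{-j}]$ for $0\le j<2L$. For each $p$, the value $p_e$ increases with $\omega_e$. The contacts therefore split into at most $2Lk+1\le3Lk$ classes such that, for every $p\in P$, each class lies in a single range. Let $Q$ be a largest class. Then $|Q|\ge m/(3Lk)\ge n^2$.

A *candidate* is a pair $e,e'$ of consecutive contacts of $Q$ with the same endpoints. There are at least $|Q|-\binom n2\ge|Q|/2$ candidates, and each contact belongs to at most two. Put
$$R=\frac{|Q|}{16k}\ge\frac{m}{48Lk^2}.$$

For each $p$, draw $S$ from its conditional distribution under $\pi$, as in Theorem 3.3. Call a contact of $Q$ *bad* if, for some $p\in P$, one of the following holds:

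1. $p_e\varphi_e>n/R$;
2. $p_e\gamma_e>rn/R$;
3. $Q$ lies in a range $(w,2w]$ and $e$ violates the bound of Proposition 4.3.

There are at most $3kR$ bad contacts. They belong to at most $3|Q|/8$ candidates, so some candidate $e,e'$ has no bad contact. We bound its cost for each $p$ using Lemmas 3.2 and 3.4.

If $Q$ lies in the lowest range, the cost is at most $p_e\le m^{-2}$ for every seed set. In every other range we have $p_e\le2p_{e'}$. The cost for every seed set is then at most $p_e(\gamma_e+\gamma_{e'})\le3rn/R$.

For the average cost, two cases remain. If $Q$ lies in $(\frac12,1]$, it is at most
$$\varphi_e\gamma_e+\varphi_{e'}\gamma_{e'}\le8rn^2/R^2.$$
If $Q$ lies in $(w,2w]$ with $2w\le\frac12$, it is at most
$$8w\big(\operatorname{end}(e)+\operatorname{end}(e')\big)\le16CL^7rn^2/R^2.$$
The factor $w$ cancels, and (6) follows.

Now let $M=\lceil C'k^4rn^2\varepsilon^{-1}\log_2^9(2krn/\varepsilon)\rceil$. For a large absolute constant $C'$, every $m>M$ satisfies $m\ge3Lkrn^2$. By (6) and Lemma 3.1 with $|\Sigma|=k2^n$, we reach at most $M$ contacts at a total cost of
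$$O\!\left(\frac{k^2rn\log M}{M}\,(n+\ln k)+k^4rn^2\sum_{m>M}\frac{\log^9m}{m^2}\right)=O\!\left(\frac{k^4rn^2\log^9M}{M}\right)$$
in every scenario. This is at most $\varepsilon$ when $C'$ is large enough. ∎

### 4.3 Computation and Classification

**Corollary 4.4.** *Suppose that the guarantee is required only for an explicit list of seed sets, for example all single vertices. Then a summary of the size in Theorem 4.1 can be found with high probability in time polynomial in $n,m,r,k$ and the length of the list, counting a coin flip as one step.*

*Proof.* At current size $m$, estimate the cost of every merge in every scenario to within $m^{-2}$ by simulating the coupling. By Hoeffding's inequality, polynomially many simulations make all estimates in all steps accurate with high probability.

Run the procedure of Lemma 3.1 on the estimates, with $\rho+M^{-2}$ and $\delta_m+m^{-2}$ in place of $\rho$ and $\delta_m$. A suitable merge exists by (6) and is found by enumeration. The true total costs exceed the estimated ones by at most $1/M$. Increasing $C'$ absorbs these changes. ∎

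Consider any classification task on $\mathbf G$ in which each class generates observations from a mixture of scenarios. Every decision rule has the same error on $\mathbf G$ and on an $\varepsilon$-summary, up to $\varepsilon$. So the optimal rule for the summary is within $2\varepsilon$ of optimal on $\mathbf G$. This remains true if positive results go unreported at random, since such noise cannot increase total variation distance.

The theorem also has a consequence when the graph is unknown.

**Corollary 4.5.** *Fix $r$ probes on $n$ vertices, and let $\mathbf G$, $p$ and $S$ be fixed but unknown. From $\tilde O(rn^2/\varepsilon^3)$ independent observations, their distribution can be estimated to total variation error $\varepsilon$ with probability at least $0.99$. No bound on the running time is claimed.*

*Proof.* By Theorem 4.1 and (1), there is a list of $N=2^{\tilde O(rn^2/\varepsilon)}$ distributions that approximates every possible distribution of the observation to within $\varepsilon/4$. Given such a list, the minimum distance estimate [7] achieves error $\varepsilon$ with probability $0.99$ from $O(\varepsilon^{-2}\log N)$ samples. ∎

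## 5 Lower Bounds

An *encoding with error $\varepsilon$* maps each graph to a bit string. From this string, a fixed decoder must recover the required distributions to total variation error $\varepsilon$. Neither map needs to be efficient.

**Lemma 5.1.** *Let a finite set $U$ be divided into parts $U_i$ of equal size. Suppose that each $H\subseteq U$ specifies one distribution $\mu_{H,i}$ for each part. Suppose also that for each $i$ there are disjoint events $E_u$, $u\in U_i$, with*
$$\mu_{H,i}(E_u)\ge c/|U_i|\ \text{ if }u\in H,\qquad\mu_{H,i}(E_u)=0\ \text{ if }u\notin H.$$
*Then encoding these distributions with error below $c/16$ requires $\Omega(|U|)$ bits for some $H$.*

*Proof.* By the Gilbert–Varshamov bound, there are $2^{\Omega(|U|)}$ subsets of $U$ whose pairwise symmetric differences have size at least $|U|/4$. Take two of them, $H$ and $H'$. After possibly exchanging them, some part satisfies $|(H\setminus H')\cap U_i|\ge|U_i|/8$. The union of the corresponding events shows that $\mu_{H,i}$ and $\mu_{H',i}$ have distance at least $c/8$. So $H$ and $H'$ need different strings. ∎

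### 5.1 Cubic Size Is Necessary

A single time step can store about $n^2$ bits, and $O(\log n)$ vertices suffice to report one of them. This allows about $n/\log n$ independent stages per snapshot.

**Theorem 5.2.** *Let $n$ be sufficiently large. The following worst-case bounds hold for encodings with error $1/300$.*

*(a) For every $p\in(0,1)$ and $q\ge1$, there are $q$ snapshot times for which encoding weighted temporal graphs requires $\Omega(qn^3/\log n)$ bits. This holds even for one fixed seed vertex.*

*(b) For unit weights and $p=1/2$, encoding the distribution of the final infected set from every single seed vertex requires $\Omega(n^3/\log^3n)$ bits.*

*Consequently, $\frac1{600}$-summaries can require $\Omega(qn^3/(\log n\,\log(qn)))$ and $\Omega(n^3/\log^4n)$ contacts, respectively.*

*Proof.* (a) Weights allow us to choose each $p_e\in(0,1]$ freely. Let $N=2^\ell$ be the largest power of two that is at most $n/8$. Take a seed $v_0$, sets $A$ and $B$ of $N$ vertices each, and a copy $b'$ of each $b\in B$.

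From the remaining vertices, form $g=\lfloor n/(8\ell)\rfloor$ groups. Each group consists of two *registers*, and a register has $2\ell$ vertices indexed by $\{1,\dots,\ell\}\times\{0,1\}$. Index each of $A$ and $B$ by $\ell$-bit strings. The *name* of a string $u$ in a register is the set $\{(j,u_j):1\le j\le\ell\}$. A union of two different names is not a name.

Time consists of $q$ periods, each followed by a snapshot. A period has $g$ stages, one for each group. There are $J=qg$ stages in total. Let $U=\{1,\dots,J\}\times A\times B$. For $H\subseteq U$, stage $i$ has five consecutive time steps:

1. $v_0$ meets every $a\in A$, with transmission probability $1/(JN)$.
2. Every $a$ meets the vertices of its name in the first register, with probability $1$.
3. $a$ meets $b$ whenever $(i,a,b)\in H$, with probability $1$.
4. Every $b$ meets $b'$, with probability $1/N$.
5. Every $b'$ meets the vertices of the name of $b$ in the second register, with probability $1$.

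Read the registers of each stage in the snapshot that ends its period. They have no other contacts in that period. Let $E_{i,a,b}$ be the event that the first registers of all earlier stages are empty, and the registers of stage $i$ show exactly the names of $a$ and $b$. These events are disjoint.

A temporal walk uses at most one contact per time step. Hence $E_{i,a,b}$ occurs exactly when all of the following hold:

- among the step-1 contacts of stages $1,\dots,i$, only the contact with $a$ in stage $i$ is open;
- $(i,a,b)\in H$;
- in stage $i$, among the step-4 contacts at the neighbors of $a$, only the one at $b$ is open.

We have $(1-1/u)^{u-1}\ge\exp(-1)$ for $u>1$. So the probability is at least $\exp(-2)/(JN^2)$ if $(i,a,b)\in H$, and it is zero otherwise. Lemma 5.1 with one part gives $\Omega(JN^2)=\Omega(qn^3/\log n)$ bits.

(b) Use a single period, with $N=2^\ell$ and $J$ both of order $n/\log n$. Give stage $i$ its own seed $v_i$ in place of $v_0$. Use transmission probability $1/N$ in step 1 and $1/2$ in step 3.

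Let $\mu_{H,i}$ be the distribution of the registers of stage $i$ when the seed is $v_i$. Nothing else is infected before this stage. As above, the registers show $a$ and $b$ with probability at least $\exp(-2)/(2N^2)$ if $(i,a,b)\in H$, and with probability zero otherwise. Lemma 5.1 applies with one part per stage and $c=\exp(-2)/2$, for which $c/16>1/240$.

It remains to implement the stages with unit weights. We expand each step into several time steps.

- Replace each contact of probability $2^{-\ell}$ by a path of $\ell$ contacts with increasing stamps, leading from $v_i$ to $a$ or from $b$ to $b'$. Its inner vertices depend only on $a$ or $b$, and are shared by all stages.
- In steps 2 and 5, give each writing vertex a private relay for each bit position, also shared by all stages. First, every writer meets each of its relays $3\ell$ times. Afterwards, every relay meets its register vertex $3\ell$ times.

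Infection may flow from a register back to a relay, but cannot spread further within that stage. Except with probability $4N\ell\cdot2^{-3\ell}=o(1)$, each bundle of $3\ell$ contacts in stage $i$ contains an open one. So under seed $v_i$, the registers of stage $i$ have distribution within $o(1)$ of $\mu_{H,i}$.

The graph has $O((N+J)\ell)$ vertices, which is at most $n$ for suitable constants. We obtain $\Omega(JN^2)=\Omega(n^3/\log^3n)$ bits.

The bounds on the number of contacts follow from (1). ∎

### 5.2 Infection Order and Waiting Times

The representations in [13] can record two further kinds of information. One is the order in which vertices become infected. The other is the *waiting time* $t'-t-1$ between consecutive stamps $t<t'$ of a walk. Neither admits a polynomial analogue of Theorem 4.1.

**Theorem 5.3.** *Consider weighted temporal graphs with one fixed seed vertex, and encodings with error $1/50$. In the worst case:*

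*(a) The distribution of the order of infections requires $\Omega((n-2)!)$ bits.*

*(b) For any $\Delta\ge0$, consider the set reached from the seed by open temporal walks that may start at any time and have all waiting times at most $\Delta$. Its distribution requires $\Omega(2^n/\sqrt n)$ bits.*

*Proof.* Take the seed $v_0$, a hub $v_1$, and a set $W$ of $n-2$ further vertices. Each element $u\in H\subseteq U$ receives its own time window. The window starts with a contact between $v_0$ and $v_1$ of probability $1/|U|$. For $u\in H$, this is the only open starting contact with probability at least $\exp(-1)/|U|$.

(a) Let $U$ be the set of orderings of $W$. In window $u$, the hub next meets the vertices of $W$ in the order $u$, transmitting with certainty. The first open starting contact determines the whole order of infections. Let $E_u$ be the event that $W$ is infected in the order $u$.

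(b) Let $U$ be the set of subsets of $W$ of size $\lfloor|W|/2\rfloor$. In window $u$, the hub meets all vertices of $u$ in the next time step, transmitting with certainty. Separate the windows by more than $\Delta+1$ steps, so that no admissible walk uses two of them. Let $E_u$ be the event that the reached part of $W$ is exactly $u$.

In both cases $E_u$ is impossible for $u\notin H$. Lemma 5.1 applies with one part and $c=\exp(-1)$. ∎

## 6 Conclusion

At small constant error, the distribution of the final SI outbreak on an $n$-vertex temporal graph can be preserved with $\tilde O(n^3)$ contacts, however long the graph is. In the worst case, no encoding is smaller by more than logarithmic factors. Applying the linear-size static expansion of [13] to the summary, with the weights kept as labels, gives a static representation of the same order.

Three questions remain open. We have not shown that the dependence on $1/\varepsilon$ is optimal. Our summary is built for a given finite set of infection probabilities, and the best size for all probabilities at once is unknown. Finally, the summary for all $2^n$ seed sets is only shown to exist, while our polynomial-time construction needs an explicit list.
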